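# The Price of Balanced Rewards in Block Building

Claude

*Autonomous unpublished manuscript*

## Abstract

When several builders include the same transaction, the protocol must decide how they share its fee. Öz et al. showed that under equal splitting the builders' location game has a pure Nash equilibrium, nearly equal rewards, and a Price of Anarchy (PoA) tending to 2. We determine how far this factor can be improved, for a large number $K$ of builders, by rules that do not observe locations, pay each fee in full to its includers, and guarantee a pure equilibrium.

Suppose every builder must earn a fixed fraction $\alpha\in(0,1/2)$ of the highest reward in every pure equilibrium. Then the best PoA of such a rule is
$$2-\Big(\frac12+o(1)\Big)\ln\frac1\alpha\cdot\frac{\ln\ln K}{\ln K},$$
and the Price of Stability also tends to 2. Keeping the equal-split bound $9/(8K)$ on the Herfindahl–Hirschman Index (HHI) likewise forces both prices to be at least $2-o(1)$. If the HHI need only be at most $1/(\delta K)$ when all builders receive everything, for fixed $\delta\in(0,1]$, the best PoA converges to $\big(1-e^{\delta-1}/(1+\delta)\big)^{-1}$.

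## 1 Introduction

Multi-builder protocols aim to give distant users timely access to a block and to keep block-building revenue from accumulating with a few parties. The rule that divides the fee of a duplicated transaction affects both aims. It distributes the revenue, and it determines whether a builder prefers joining a crowded region to serving a neglected one.

Öz, Wu, Correia, Yang, Mazorra, and Leonardos [1] model this choice as a stochastic coverage game and analyze equal splitting. They prove that pure equilibria exist and that each attains half of the optimal welfare. They also prove that the poorest builder earns at least half as much as the richest, and that the HHI of rewards is at most $9/(8K)$. They leave open how other sharing rules affect welfare and reward equality.

Welfare alone is easy to improve. If each fee goes to the includer with the smallest index, then every equilibrium is an execution of the greedy algorithm, and the PoA is at most $e/(e-1)\approx1.582$. But the first builder takes everything whenever it receives every transaction. Could a milder asymmetry recover some of this gain and keep rewards comparable?

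We show that the recoverable gain vanishes as $K$ grows. Call a rule *admissible* if it pays out the whole fee, pays only includers, and guarantees a pure equilibrium. It may treat builders differently, but it does not observe their regions. Our contributions are the following.

- **Dispersion.** Every admissible rule that keeps equilibrium rewards within a constant factor has PoA and Price of Stability (PoS) at least $2-o(1)$. For ratios $\alpha<1/2$ we find the optimal PoA including its second-order term (Theorem 5). A constant improvement requires a reward gap polynomial in $K$.
- **Concentration.** For admissible rules we find the exact limiting trade-off between the PoA and the HHI under full reception (Theorem 7). We also show that the pair of guarantees $(2,\ 9/(8K))$ from [1] cannot be improved asymptotically in its first coordinate (Theorem 8).
- **Necessity of the assumptions.** If any one of the three admissibility conditions is dropped, rewards within a factor 3 are compatible with a PoA bounded away from 2 for large $K$ (Proposition 10).

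### 1.1 Related work

**Utility design for coverage.** The factor 2 goes back to Vetta [2], and Marden and Roughgarden [3] refine it for Shapley sharing. Gairing [4] obtains $e/(e-1)$ with a rule that withholds part of the value. Ramaswamy, Paccagnan, and Marden [5] study the trade-off between PoA and PoS without budget balance. None of these works constrains reward inequality.

The closest lower bound is the factor-2 barrier of Marden and Wierman [6] for budget-balanced rules, which allows player-specific action sets. It fails when all builders choose from the same regions, as the priority rule and the greedy guarantee [7] show. We show that a fairness requirement restores it.

**Rules that guarantee equilibria.** For player-specific action sets, these rules are the generalized weighted Shapley values [6, 8, 9]. Gkatzelis, Kollias, and Roughgarden [10] use this characterization to optimize the PoA in cost sharing. We transfer it to common action sets by extending a standard symmetrization [11] to identity-dependent payoffs. The random-clock description of weighted values [12, 13] and their potential [14] are classical.

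**Geography of concurrent proposers.** Babel, Milionis, and Xue [15] study location choice with quorum latency. Moallemi, Pai, Robinson, and Schlegel [16] study it with informational rents. Their payoff models differ from the coverage model considered here.

## 2 Model

### 2.1 The builder region game

We use the model of [1]. Each builder $b\in\mathcal B=\{1,\dots,K\}$, $K\ge2$, chooses a region $s_b$ from a common finite set. Finitely many sources, each located in a region, emit transactions during a round $[0,\Delta]$. The *value* of a source is its expected emitted value.

Each ordered pair of regions has an arbitrary latency distribution. A builder includes every transaction that reaches it by time $\Delta$. Given the transactions, receptions are independent across builders.

For a profile $\mathbf s$, let $\mu_{\mathbf s}(S)$ be the expected value of the transactions whose set of includers is exactly $S$. Welfare is $W(\mathbf s)=\sum_{S\ne\emptyset}\mu_{\mathbf s}(S)$. Its maximum is $W^*$, which we assume is positive.

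In our constructions, each source has its own region, where builders receive that source with certainty and nothing else. Further regions are added only when stated. A reception probability $q$ is realized by latency $0$ with probability $q$ and latency $2\Delta$ otherwise.

### 2.2 Sharing rules

A *sharing rule* $x$ gives builder $b$ a fraction $x_b(S)\ge0$ of a transaction with includer set $S$, where $x_b(\emptyset)=0$. Utilities are $u_b(\mathbf s)=\sum_S\mu_{\mathbf s}(S)x_b(S)$. The rule may depend on $K$ but not on the instance. Equilibria are pure Nash equilibria unless stated otherwise.

**Definition 1 (Admissible rule).** A rule is *admissible* if it is

- *budget-balanced*: $\sum_b x_b(S)=1$ for $S\neq\emptyset$;
- *includer-only*: $x_b(S)=0$ for $b\notin S$; and
- *stable*: every instance has an equilibrium.

### 2.3 Efficiency and concentration measures

$\mathrm{PoA}(x)$ is the supremum over instances of $W^*/W(\mathbf s)$ at the worst equilibrium. $\mathrm{PoS}(x)$ is the same supremum at the best equilibrium. Over all instances and all equilibria with positive total utility, define the *dispersion ratio* and the worst-case HHI by
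$$\mathrm{Disp}(x)=\inf\frac{\min_bu_b}{\max_bu_b},\qquad \mathrm{HHI}(x)=\sup\frac{\sum_bu_b^2}{(\sum_bu_b)^2}.$$

The *full-reception HHI* is $\mathrm{HHI}_0(x)=\sum_bx_b(\mathcal B)^2$. For a budget-balanced rule it is the HHI of the instance with one source and one region, so $\mathrm{HHI}_0(x)\le\mathrm{HHI}(x)$. It describes the limit in which rounds are much longer than latencies.

## 3 Stability, Efficiency, and Reward Balance

We first identify the admissible rules, and then optimize efficiency under each measure of balance. Omitted proofs are in Appendix A.

### 3.1 Admissible rules via random clocks

**Definition 2 (Clock rule).** Fix an ordered partition $\mathcal B_1,\mathcal B_2,\dots$ of the builders into *classes*, and weights $w_b>0$. Draw independent clocks $T_b\in[0,1]$ with $\Pr(T_b\le t)=t^{w_b}$. The winner of $S$ is the builder with the smallest clock among the members of $S$ in the first class that $S$ meets. The share $x_b(S)$ is the probability that $b$ wins.

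A smaller weight is an advantage, and multiplying all weights by a constant does not change the rule. Write $M_S=\min_{d\in S}T_d$, with $M_\emptyset=1$. If $b\notin S$ and $S\cup\{b\}$ lies in one class, then
$$x_b(S\cup\{b\})=e_{w_b}(S),\qquad\text{where } e_w(S):=\mathbb E[M_S^{\,w}].\tag{1}$$

**Proposition 3 (Characterization).** A rule is admissible if and only if it is a clock rule. Under a clock rule, every sequence of strict better responses terminates.

### 3.2 Price of Anarchy under a dispersion constraint

The next lemma compares the share of a newcomer with that of an incumbent. It is used in both our lower and upper bounds.

**Lemma 4 (Entry lemma).** Consider a one-class clock rule with all weights at most 1. Let $d\in S$ and $|S|=n$.

(a) If $w_d=1$, then $e_\rho(S)\ge\rho\,n(n+1)^{-\rho}x_d(S)$ for all $\rho\in(0,1]$.

(b) In all cases, $e_{w_d}(S)\ge\big(1-(n+1)^{-w_d}\big)x_d(S)$.

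**Theorem 5 (Efficiency and dispersion).** For each $\alpha_0\in(0,1/2)$ there are $c_0,C>0$ with the following property. Let $0<\alpha\le\alpha_0$, and suppose that $c:=\ln(1/\alpha)/\ln K\le c_0$.

(a) Every admissible rule with $\mathrm{Disp}(x)\ge\alpha$ satisfies
$$\mathrm{PoA}(x)\ge2-\frac c2\ln\frac1c-Cc,\qquad \mathrm{PoS}(x)\ge2-c\ln\frac1c-Cc.$$

(b) Some admissible rule with $\mathrm{Disp}(x)\ge\alpha$ satisfies
$$\mathrm{PoA}(x)\le2-\frac c2\ln\frac1c+Cc\ln\ln\frac1c.$$

**Corollary 6.** For fixed $\alpha\in(0,1/2)$, the optimal PoA among admissible rules with $\mathrm{Disp}(x)\ge\alpha$ is
$$2-\Big(\frac12+o(1)\Big)\ln\frac1\alpha\cdot\frac{\ln\ln K}{\ln K},$$
and the optimal PoS is $2-\Theta(\ln\ln K/\ln K)$. For fixed small $\varepsilon>0$ and large $K$, the best dispersion ratio among admissible rules with $\mathrm{PoA}(x)\le2-\varepsilon$ is $K^{-\Theta(\varepsilon/\ln(1/\varepsilon))}$.

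*Proof.* Apply Theorem 5, first with $\alpha$ fixed and then with $\alpha=K^{-c}$ for fixed $c$, and use $\mathrm{PoS}\le\mathrm{PoA}$. ∎

**Interpretation.** A relative weight gap $c$ creates a reward gap of about $n^c$ among $n$ includers. Balance must hold at $n=K$, which forces $c=O(1/\ln K)$. The rule then splits almost equally in groups of size $\ln K$, and crowding in groups of that size already wastes almost half of the optimal welfare.

### 3.3 Price of Anarchy under a concentration constraint

The HHI tolerates builders who earn nothing, so it leaves more room for improvement. Define
$$P(\delta)=\Big(1-\frac{e^{\delta-1}}{1+\delta}\Big)^{-1}.$$

The *committee rule* of size $h$ splits a fee equally among its includers in $\{1,\dots,h\}$. If there are none, it pays the includer with the smallest index. It is a clock rule.

**Theorem 7 (Efficiency and concentration).** Fix $\delta\in(0,1]$ and let $K\to\infty$.

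(a) Every admissible rule with $\mathrm{HHI}_0(x)\le1/(\delta K)$ has $\mathrm{PoA}(x)\ge P(\delta)-o(1)$.

(b) The committee rule of size $h=\lceil\delta K\rceil$ has $\mathrm{HHI}_0=1/h$, $\mathrm{HHI}\le9/(8h)$, and $\mathrm{PoA}\le P(h/K)=P(\delta)+O(1/K)$.

| $\delta$ | $1$ | $1/2$ | $1/4$ | $1/10$ | $\to0$ |
|---|---|---|---|---|---|
| $P(\delta)$ | 2 | 1.679 | 1.607 | 1.586 | 1.582 |

At the worst-case HHI of equal splitting, Theorem 7 gives only the lower bound $P(8/9)\approx1.90$. The next theorem closes this gap.

**Theorem 8 (The bound $9/8$ forces the factor 2).** Every sequence of admissible rules with $\mathrm{HHI}(x)\le(9/8+o(1))/K$ has $\mathrm{PoS}(x)\ge2-o(1)$.

**Remark 9 (Richer rules).** The lower bounds in Theorems 5, 7, and 8 persist if shares may also depend on the transaction's value, its emission time, its includers' arrival times, and randomness drawn after regions are chosen. All our instances, including those used for Proposition 3, can use unit-value transactions with uniform emission times, and every includer has latency zero. On these instances, averaging reduces such a rule to one of the form $x_b(S)$.

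### 3.4 Necessity of the assumptions

**Proposition 10.** Each of the following rules has two of the three admissibility properties.

(a) Give $\lceil K/2\rceil$ builders stake 2 and the others stake 1, and split each fee among its includers in proportion to stake. This rule is budget-balanced and includer-only. Every pure or mixed equilibrium has $\min_b u_b\ge\frac13\max_b u_b$ and $W^*\le\big(\frac{11}6+\frac2{K-1}\big)W$.

(b) Pay a sole includer in full, and pay $2/(3n)$ of the fee to each of $n\ge2$ includers. This rule is stable and includer-only, with $\mathrm{Disp}\ge1/3$ and $\mathrm{PoA}\le5/3$.

(c) For $S\ne\emptyset$, let $x_b(S)=\big(1+2\cdot\mathbf 1\{b\in S\}/|S|\big)/(K+2)$. This rule is stable and budget-balanced, with $\mathrm{Disp}\ge1/3$ and $\mathrm{PoA}\le5/3$.

These constants are not optimized. Rule (b) is a simple instance of Gairing's idea [4].

## 4 Discussion

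### 4.1 Implications for fee design

Weighting by stake or by latency cannot improve the factor 2 by a constant in a large system while retaining admissibility and comparable rewards. Proportional sharing does improve it, so by Theorem 5 the rule in Proposition 10(a) lacks a pure equilibrium in some instances.

Relaxing balance is more productive if the designer cares only about the HHI. As $\delta\to0$, we have $P(\delta)=e/(e-1)+\Theta(\delta^2)$. For large $K$, a committee of a quarter of the builders comes within 0.03 of the greedy guarantee and keeps the HHI at most $4.5/K$.

### 4.2 Future work

Theorem 5 places the coefficient of $c\ln(1/c)$ for the optimal PoS between $1/2$ and $1$. We do not know its value. The trade-off between PoA and worst-case HHI is also open away from the endpoint in Theorem 8, since Theorem 7 determines it only up to a factor $9/8$ in the HHI.

### 4.3 Scope and limitations

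The results are worst-case and asymptotic. The rate $\ln\ln K/\ln K$ is slow, so they do not exclude useful gains for small builder sets. Stability is required for all latency distributions, including nonmetric ones. Rules that use verified locations or pool fees across transactions are outside our model.

## 5 Conclusion

Among admissible rules, the factor 2 of [1] is asymptotically unavoidable if either of that paper's two reward guarantees is kept. A constant gain requires more concentrated rewards, withheld fees, payments to non-includers, or the loss of pure equilibria. Each of these concessions suffices.

## A Omitted Proofs

### A.1 Clock rules

**Proof of Proposition 3.** We use the following case of [9, Theorem 1]. In a *resource game*, each player $b\in\mathcal B$ chooses from its own family $\mathcal A_b$ of subsets of a finite resource set. A resource chosen by exactly the players in $S$ pays $x_b(S)$ to each $b\in S$. If $x$ is budget-balanced and every resource game has a pure equilibrium, then $x$ is a generalized weighted Shapley value of $S\mapsto\mathbf 1\{S\ne\emptyset\}$. That is, for some positive weights and some ordered partition,
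$$x_b(S)=\sum_{T\subseteq S:\ b\in\overline T}(-1)^{|T|+1}\frac{w_b}{\sum_{d\in\overline T}w_d},$$
where $\overline T$ is the part of $T$ in the last class it meets. (We number the classes in the opposite order to [9].)

If $S$ meets a class earlier than that of $b$, the terms cancel in pairs. Otherwise the sum is the expansion of $\int_0^1w_bt^{w_b-1}\prod_d(1-t^{w_d})\,dt$, where $d$ ranges over the other members of $S$ in the class of $b$. So this is a clock rule.

*Admissible rules are clock rules.* It suffices to show that every resource game $G$ has a pure equilibrium under an admissible rule $x$.

For each permutation $\pi$ of $\mathcal B$, create a separate copy of the resources of $G$. Make all these copies sources of equal value, with total value less than 1. For each *role* $i\in\{1,\dots,K\}$, add $2K$ *anchor* sources of value 1. Finally, for each role $i$ and each tuple $(a_\pi)_\pi$ with $a_\pi\in\mathcal A_{\pi(i)}$, add a region of role $i$. It receives the anchors of $i$ and, in each copy $\pi$, the resources in $a_\pi$.

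Take an equilibrium of this instance, and suppose some role is unoccupied. Any builder moving to that role earns at least $2K-(K-1)=K+1$, since each other builder receives at most one of its anchors. On the other hand, either some builder is in a source's own region and earns at most 1, or two builders share a role and one of them earns less than $K+1$. This contradicts equilibrium.

Hence each role $i$ has exactly one builder $\pi(i)$, for some permutation $\pi$. That builder can change its coordinate $a_\pi$ alone to any action in $\mathcal A_{\pi(i)}$. Its utility then changes in proportion to that of player $\pi(i)$ in $G$. So the $\pi$-coordinates form a pure equilibrium of $G$.

*Clock rules are admissible.* Only stability needs proof. For $m\in(0,1]$,
$$\mathbb E\big[\ln m-\ln\min(m,T_b)\big]=\int_0^mt^{w_b-1}dt=m^{w_b}/w_b.$$
Let $\Phi_i(\mathbf s)=\sum_S\mu_{\mathbf s}(S)\,\mathbb E[-\ln M_{S\cap\mathcal B_i}]$, summed over the sets $S$ that miss $\mathcal B_1,\dots,\mathcal B_{i-1}$. By (1), a move by $b\in\mathcal B_i$ changes $\Phi_i$ by $1/w_b$ times the change in $u_b$. It leaves $\Phi_1,\dots,\Phi_{i-1}$ unchanged. Strict better responses therefore increase $(\Phi_1,\Phi_2,\dots)$ lexicographically and must terminate. ∎

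**Proof of Lemma 4.** Put $\kappa=w_d$ and $G(t)=\prod_{j\in S\setminus\{d\}}(1-t^{w_j})$. Let $Z$ have density $\kappa t^{\kappa-1}G(t)/x_d(S)$ on $(0,1)$. Then
$$e_\rho(S)=\int_0^1\rho t^{\rho-1}(1-t^\kappa)G(t)\,dt=\frac\rho\kappa\,x_d(S)\,\mathbb E\big[Z^{\rho-\kappa}(1-Z^\kappa)\big].\tag{2}$$

For $w\le1$, concavity gives $1-t^w\le wt^{w-1}(1-t)$. Hence $-(1-t)G'\ge(n-1)G$. Integrating by parts,
$$\int_0^1\big(\kappa t^{\kappa-1}(1-t)-t^\kappa\big)G\,dt=-\int_0^1t^\kappa(1-t)G'\,dt\ge(n-1)\int_0^1t^\kappa G\,dt.$$
Thus $\kappa(1-\mathbb EZ)\ge n\,\mathbb EZ$, and so $\mathbb EZ\le1/(n+1)$.

The function inside the expectation in (2) is $z^{\rho-1}-z^\rho$ in case (a) and $1-z^\kappa$ in case (b). Both are convex and decreasing. By Jensen's inequality, each expectation is at least the value of the function at $1/(n+1)$. This gives both claims. ∎

### A.2 Auxiliary estimates

Let $U_m$ be the minimum of $m$ independent uniform variables on $[0,1]$, with $U_0=1$. The function $r\mapsto\ln\mathbb E[((m+1)U_m)^r]$ is convex, vanishes at 0 and 1, and is at most $\ln2$ at 2. Therefore
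$$\big|\ln\mathbb E[U_m^r]+r\ln(m+1)\big|\le|r-1|\qquad(0\le r\le2).\tag{3}$$
Minimizing over $y$ also shows that
$$a/y+t\ln y\ge t+t\ln(a/t)\qquad(a,t,y>0).\tag{4}$$

Call an includer-only rule *monotone* if adding an includer never raises another includer's share. Clock rules are monotone.

Given an equilibrium $\mathbf s$ and an optimal profile $\mathbf s^*$, write $\mu=\mu_{\mathbf s}$. Define $\nu(S)$ like $\mu(S)$, but multiply the value of each transaction by its probability of being covered under $\mathbf s^*$. Then $\nu\le\mu$ and $\sum_S\nu(S)=W^*$. The next lemma adapts the two deviations used in [1].

**Lemma 11 (Two deviations).** Under a monotone rule, every pure or mixed equilibrium satisfies, for all $b\ne d$,
$$u_b\ge\frac1K\sum_S\nu(S)\,x_b(S\cup\{b\}),\tag{5}$$
$$u_b\ge\sum_{S\ni d}\mu(S)\,x_b(S\cup\{b\}).\tag{6}$$
If $x_b(R\cup\{b\})\ge\alpha x_d(R)$ whenever $d\in R$ and $b\notin R$, then $\min_bu_b\ge\alpha\max_bu_b$.

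*Proof.* Condition on a transaction. For (5), let $b$ move to $s_i^*$ for a uniformly random $i$. By the union bound, its reception probability is at least $1/K$ times the coverage probability under $\mathbf s^*$. Its reception is independent of the others' receptions, which gives (5).

For (6), let $b$ adopt the strategy of $d$, and condition also on the set $R$ of includers other than $b$ and $d$. Then $b$ receives the transaction with the same probability as $d$, and in that event earns a share of at least $x_b(R\cup\{b,d\})$. This gives (6).

The last claim follows from (6), since $x_b(S\cup\{b\})\ge\alpha x_d(S\setminus\{b\})\ge\alpha x_d(S)$. ∎

Given a clock rule and $\gamma>0$, call a builder in $\mathcal B_1$ *dominant* if its weight is below 1, and *typical* if its weight is in $[1,1+\gamma]$. Given also an integer $n\ge1$, a *hot* source has value $(1+\gamma)n^{1+\gamma}$ and a *cold* source has value 1.

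A typical builder joining at most $n-1$ non-dominant builders gets a share of at least $\mathbb E[U_{n-1}^{1+\gamma}]\ge n^{-1-\gamma}$. Hence:

$(\ast)$ *A typical builder earns more than 1 by moving to a hot region that contains fewer than $n$ builders, none of them dominant.*

**Lemma 12 (Crowding).** Suppose at most $m$ builders are dominant and at most $j$ are not typical. Let $N=\lceil K/n\rceil+m\le K$ and $H=N(1+\gamma)n^{1+\gamma}$. Then $\mathrm{PoS}(x)\ge(H+K-N)/(H+j)$.

*Proof.* Take $N$ hot and $K$ cold sources, so that $W^*\ge H+K-N$. At least $\lceil K/n\rceil$ hot regions contain no dominant builder. If a typical builder is in a cold region, one of these hot regions contains fewer than $n$ builders, and $(\ast)$ gives a profitable move. So every equilibrium covers at most $j$ cold sources. ∎

**Lemma 13 (Two types).** Let $x$ be monotone and budget-balanced. Call $\lceil K/2\rceil$ builders *strong* and the rest *weak*. Let $e^+\ge e^-\ge0$ be set functions with $e^-(\emptyset)=1$, such that $x_b(S\cup\{b\})$ is at least $e^+(S)$ for strong $b$ and at least $e^-(S)$ for weak $b$. Suppose that $\theta,g\ge0$, $\theta+g\le1$, and
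$$\theta\,\frac{e^+(S)}{x_d(S)}+e^-(S)\ge\theta+2g\qquad\text{for all }S\text{ and all weak }d\in S.\tag{7}$$
Then every pure or mixed equilibrium has $W^*\le\big(2-g+\frac2{K-1}\big)W$.

*Proof.* Let $Y^+$ and $Y^-$ be the total utilities of the two types, so $Y^++Y^-=W$. Put $Q=\sum_S\nu(S)e^-(S)$ and $E=\sum_{S\ne\emptyset}\mu(S)e^-(S)$. Since $\nu\le\mu$ and $e^-\le1$,
$$W^*=Q+\sum_{S\ne\emptyset}\nu(S)(1-e^-(S))\le Q+W-E.$$

By (5), every builder earns at least $Q/K$. Thus $Q\le2Y^+$ and $Q\le(2+\frac2{K-1})Y^-$. A convex combination gives
$$Q\le(1-\theta-g)Y^++(1+\theta+g)Y^-+\tfrac{2}{K-1}W.$$

Match each weak builder with a distinct strong builder. By (6), $Y^+\ge\sum_S\mu(S)\sum_{\text{weak }d\in S}e^+(S)$. Multiply (7) by $\mu(S)x_d(S)$ and sum over $S$ and weak $d\in S$. Since shares sum to at most 1, we obtain
$$\theta Y^++E\ge(\theta+2g)Y^-.$$
Substituting the last two displays into the first proves the lemma. ∎

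### A.3 Dispersion

Throughout this subsection, $c_0$ is sufficiently small. Since $K^c=1/\alpha\ge2$, we have $K\ge2^{1/c}$.

**Proof of Theorem 5(a).**

*Step 1: The weights are close.* By Proposition 3, $x$ is a clock rule. The one-region instance gives $x_d(\mathcal B)\ge\alpha x_b(\mathcal B)$ for all $b,d$, so there is only one class.

Scale the largest weight $w_d$ to 1. Suppose some $w_b$ is below $\rho:=1-c-4c^2$. By Lemma 4(a) and monotonicity,
$$x_b(\mathcal B)\ge e_\rho(\mathcal B\setminus\{b\})\ge\rho\Big(1-\frac1K\Big)K^{c+4c^2}x_d(\mathcal B)\ge\rho\Big(1-\frac1K\Big)16^c\,\frac{x_d(\mathcal B)}\alpha.$$
For small $c$ this exceeds $x_d(\mathcal B)/\alpha$, a contradiction.

After rescaling, all weights therefore lie in $[1,1+\gamma]$, where $\gamma=c+6c^2$. Put $L=\ln(1/\gamma)$, so that $\gamma L=c\ln(1/c)+O(c)$.

*Step 2: Price of Stability.* Apply Lemma 12 with $m=j=0$ and $n=\lceil1/\gamma\rceil$. Here $N=O(\gamma K)$ and $H=K(1+\gamma L+O(\gamma))$. Thus $\mathrm{PoS}(x)\ge2-\gamma L-O(\gamma)$.

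*Step 3: Shares within a level.* Let $\eta=\gamma/L$. The *level* of $b$ is $v_b=1+\eta\lfloor(w_b-1)/\eta\rfloor$. There are at most $L+1$ levels.

Suppose $R$ consists of $y-1$ builders of level $v$, where $1\le y\le1/\gamma$, and $b\notin R$ has level $v'$. We claim that
$$\big|\ln\big(y\,x_b(R\cup\{b\})\big)-(v-v')\ln y\big|\le4\gamma.\tag{8}$$
Indeed, $M_R$ lies stochastically between $U_{y-1}^{1/v}$ and $U_{y-1}^{1/(v+\eta)}$. So the share lies between the values of $\mathbb E[U_{y-1}^r]$ at $r=w_b/v$ and $r=w_b/(v+\eta)$. Both exponents satisfy $|r-1|\le2\gamma$ and $|r-1-(v'-v)|\le\eta+4\gamma^2$. By (3), the error in (8) is at most $(\eta+4\gamma^2)L+2\gamma\le4\gamma$.

*Step 4: An equilibrium.* Define $z(v)=L(v-1-\gamma/2)$, with positive and negative parts $z_+$ and $z_-$. At every level, $|z(v)|\le\gamma L/2$.

Split the builders of level $v$ into as few groups as possible of size at most
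$$n(v)=\big\lfloor1/(z_+(v)+16\gamma)\big\rfloor-1.$$
Place each group, of size $k$ and level $v$, at its own source of value $k\exp(z_-(v)+4\gamma)$. Add $K$ unoccupied sources of value 1.

By (8), a builder of level $v'$ earns at least $\exp(z_-(v'))\ge1$, so it does not gain at an unoccupied source. Suppose it joins another group, of level $v$ and size $y-1$. By (8) and $\ln(1-1/y)\le-1/y$, the logarithm of its new utility is at most
$$z_-(v)+8\gamma-1/y+(v-v')\ln y.\tag{9}$$
The bound on group sizes gives $1/y\ge z_+(v)+16\gamma$ and $\ln y\le L$.

- If $v\ge v'$, then (9) is at most $-z(v)+L(v-v')=-z(v')\le z_-(v')$.
- If $v<v'$, put $t=v'-v\le\gamma$. By (4), $1/(2y)+t\ln y\ge t\ln(1/t)\ge tL$. Also $1/(2y)\ge8\gamma$. So (9) is at most $z_-(v)-tL\le z_-(v')$.

The profile is therefore an equilibrium.

*Step 5: Its welfare.* Since $(\gamma L)^2=O(\gamma)$ and $L+1=O(\gamma K)$, the number $N$ of groups and the welfare $W\geq K$ satisfy
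$$N\le L+1+\sum_b\frac1{n(v_b)}\le\sum_bz_+(v_b)+O(\gamma K),\qquad W=K+\sum_bz_-(v_b)+O(\gamma K).$$
A planner can cover all group sources and $K-N$ others. Hence
$$\frac{W^*}W\ge2-\frac{N+W-K}{W}\ge2-\frac1K\sum_b|z(v_b)|-O(\gamma)\ge2-\frac{\gamma L}2-O(\gamma).\qquad∎$$

**Proof of Theorem 5(b).** Put $\gamma=c-1/\ln^2K=c-O(c^2)$, $L=\ln(1/\gamma)$, and $\rho=1/(1+\gamma)$. Use one class, with $\lceil K/2\rceil$ strong builders of weight $\rho$ and the remaining weak builders of weight 1. Let $e^+=e_\rho$ and $e^-=e_1$.

For a set $S$, write $y=|S|+1$. Since $M_S^\rho$ stochastically dominates $U_{y-1}$, we have $e^+(S)\ge1/y$. Jensen's inequality then gives
$$e^-(S)\ge e^+(S)^{1+\gamma}\ge y^{-\gamma}e^+(S)\ge y^{-1-\gamma}\ge1/y-\gamma.\tag{10}$$

*Dispersion.* By Lemma 11, it suffices to show $e^-(S)\ge\alpha x_d(S)$ for $d\in S$ and $2\le y\le K$. For weak $d$, Lemma 4(b) gives $e^-(S)/x_d(S)\ge1/2$.

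For strong $d$, Lemma 4(b) and (10) give $e^-(S)/x_d(S)\ge y^{-\gamma}(1-y^{-\rho})$. The logarithm of this bound is concave in $\ln y$, so only the endpoints need checking. At $y=2$ the bound tends to $1/2>\alpha_0$ as $c\to0$. At $y=K$ it is at least $\alpha e^{1/\ln K}(1-K^{-1/2})\ge\alpha$.

*Efficiency.* For weak $d\in S$, Lemma 4(a) and $1-\rho=\rho\gamma$ give
$$\frac{e^+(S)}{x_d(S)}\ge\rho\Big(1-\frac1y\Big)(1+\rho\gamma\ln y)\ge1-\frac1y+\rho^2\gamma\ln y-2\gamma.$$
Set $\theta=1-1/L$. By (10) and (4),
$$\theta\frac{e^+(S)}{x_d(S)}+e^-(S)-\theta\ \ge\ \theta\rho^2\Big(\frac1{Ly}+\gamma\ln y\Big)-3\gamma\ \ge\ \theta\rho^2\gamma(L-\ln L)-3\gamma.$$
Call the last expression $2g$. Then $g=\gamma L/2-O(\gamma\ln L)$, and $0\le g\le1/L$ for small $c$. Lemma 13 proves the claim, since $1/(K-1)=O(c)$. ∎

### A.4 Concentration

In this subsection, $m=\lceil K/\ln^2K\rceil$ and $\gamma=(\ln K)^{-1/2}$.

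**Lemma 14 (Many typical builders).** Fix $\delta\in(0,1]$. If a clock rule has $\mathrm{HHI}_0\le1/(\delta K)$, its weights can be scaled so that fewer than $m$ builders are dominant and at least $(\delta-o(1))K$ are typical.

*Proof.* The shares $x_b(\mathcal B)$ are supported on $\mathcal B_1$, so Cauchy–Schwarz gives $|\mathcal B_1|\ge\delta K\ge m$ for large $K$. Scale the $m$-th smallest weight in $\mathcal B_1$ to 1.

A builder in $\mathcal B_1$ with weight above $1+\gamma$ has share at most $\mathbb E[U_m^{1+\gamma}]\le e^\gamma m^{-1-\gamma}$, by (3). Together these builders hold $O(m^{-\gamma}\ln^2K)=o(1)$. The dominant and typical builders thus hold $1-o(1)$. By Cauchy–Schwarz there are at least $(\delta-o(1))K$ of them, and fewer than $m=o(K)$ are dominant. ∎

**Proof of Theorem 7(a).** Apply Proposition 3 and Lemma 14. Let $n=\lceil\ln K\rceil$, so that $n^\gamma\to1$ and $mn=o(K)$. Take $N=\lfloor\delta K/n\rfloor$ hot sources and $K'=K-N$ cold sources. Add a *hub* region that receives each cold source with probability $1/K'$ and no hot source. A planner can cover every source, so $W^*=(1+\delta+o(1))K$.

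Restrict the builders to the hot regions and the hub, and run better responses until they terminate. Against such a profile, a builder earns exactly the same in a cold region as at the hub, because the hub receives each of $K'$ identical sources with probability $1/K'$. The final profile is therefore an equilibrium of the full instance, and utilities at the hub are at most 1.

If no typical builder is at the hub, at least $(\delta-o(1))K$ builders are in hot regions. Otherwise, by $(\ast)$, every hot region without a dominant builder holds at least $n$ builders. Again, at least $(N-m)n=(\delta-o(1))K$ builders are in hot regions.

The uncovered value is thus at least
$$K'(1-1/K')^{(1-\delta+o(1))K}=(e^{\delta-1}-o(1))K.$$
Hence $W/W^*\le1/P(\delta)+o(1)$. ∎

**Proof of Theorem 7(b).** Clearly $\mathrm{HHI}_0=1/h$. Fix an equilibrium, and let $W_i$ be the value covered by builders $1,\dots,i$.

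By (5), each committee member earns at least $(W^*-W_h)/K$. The committee earns $W_h$ in total, so $W^*-W_h\le W^*/(1+h/K)$. For $i>h$, (5) gives $W_i-W_{i-1}=u_i\ge(W^*-W_{i-1})/K$. Therefore
$$W^*-W\le\frac{(1-1/K)^{K-h}}{1+h/K}\,W^*\le\frac{e^{h/K-1}}{1+h/K}\,W^*,$$
which is the PoA bound.

Let $a$ be the smallest utility in the committee, and apply (6) to a member earning $a$. It shows that committee members earn at most $2a$. It also shows that any other builder $d$ earns at most $a$, because $x_d(S)>0$ only when $S$ misses the committee. As in [1], $u_b^2\le3au_b-2a^2$ for committee members. For the others, $u_d^2\le au_d$. Summing gives $\sum_bu_b^2\le3aW-2ha^2\le9W^2/(8h)$. ∎

**Proof of Theorem 8.** For large $K$, Lemma 14 applies with $\delta=1/2$. Let $A$ consist of the $\lceil K/3\rceil$ builders of smallest weight in $\mathcal B_1$. Their largest weight $\omega$ lies in $[1,1+\gamma]$.

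Place each $b\in\mathcal B_1$ at its own source of value $V_b$, where $V_b=2$ for $b\in A$ and $V_b=2\omega/(\omega+w_b)\le1$ otherwise. Place the remaining builders in any of these regions. They earn zero everywhere, and we set $V_b=0$ for them.

If $b\in\mathcal B_1$ moves to the source of $d$, it earns $V_dw_d/(w_d+w_b)$. This is below 2, so builders in $A$ do not gain. For $b\notin A$ it is at most $2\omega/(\omega+w_b)$: use $w_d\le\omega$ when $d\in A$, and use $V_dw_d\le2\omega$ and $w_d\ge\omega$ when $d\notin A$. So this is an equilibrium with utilities $V_b$.

Let $D=\frac1K\sum_{b\notin A}(1-V_b)\in[0,2/3]$. Since $V_b^2\ge1-2(1-V_b)$,
$$K\cdot\mathrm{HHI}(x)\ge\frac{2-2D}{(4/3-D)^2}-o(1)=\frac98+\frac{D-9D^2/8}{(4/3-D)^2}-o(1)\ge\frac98+\frac{9D}{64}-o(1).$$
Hence $D=o(1)$. By Markov's inequality, all but $o(K)$ builders outside $A$ have $V_b\ge1-o(1)$. These builders lie in $\mathcal B_1$ and have weight at most $(1+o(1))\omega$.

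Thus there is $\gamma'=o(1)$, with $\gamma'\ge\gamma$, for which all but $j=o(K)$ builders are typical. Apply Lemma 12 with $\gamma'$ and $n=\lceil1/\gamma'\rceil$. Since $n\to\infty$, $n^{\gamma'}\to1$, and $mn=o(K)$, we have $N=o(K)$ and $H=(1+o(1))K$. So $\mathrm{PoS}(x)\ge2-o(1)$. ∎

### A.5 Rules outside the admissible class

**Proof of Proposition 10.** (a) The rule is monotone. If $S$ has total stake $\sigma$, take $e^+(S)=2/(\sigma+2)$ and $e^-(S)=1/(\sigma+1)$. Condition (7) holds with $\theta=1/2$ and $g=1/6$, because for every integer $\sigma\ge1$,
$$\frac\sigma{\sigma+2}+\frac1{\sigma+1}-\frac56=\frac{(\sigma-1)(\sigma-2)}{6(\sigma+1)(\sigma+2)}\ge0.$$
Lemma 13 gives the welfare bound. Relative to an incumbent of stake $a\le\sigma$, a newcomer's share is at least $\sigma/(a(\sigma+1))\ge1/(a+1)\ge1/3$. Lemma 11 gives the utility bound.

(b) Write $f(1)=1$ and $f(n)=2/(3n)$ for $n\ge2$. The function $\sum_S\mu_{\mathbf s}(S)\sum_{i=1}^{|S|}f(i)$ is an exact potential, so the rule is stable. The rule is monotone and $f(n+1)\ge f(n)/3$, so Lemma 11 gives $\mathrm{Disp}\ge1/3$.

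Summing (5) over builders gives $\sum_{S\neq\emptyset}\mu(S)|S|f(|S|)\ge\sum_S\nu(S)f(|S|+1)$. Since $\nu\le\mu$,
$$W^*\le\sum_{S\ne\emptyset}\mu(S)\big(1+|S|f(|S|)-f(|S|+1)\big)\le\tfrac53W.$$

(c) For $b\notin R$, we have $x_b(R\cup\{b\})-x_b(R)=\frac3{K+2}f(|R|+1)$. The gain from any unilateral move is therefore $3/(K+2)$ times the gain under rule (b), so the two rules have the same equilibria. Every utility lies between $W/(K+2)$ and $3W/(K+2)$, which gives $\mathrm{Disp}\ge1/3$. ∎
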